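# Minimax Regret against the Optimal Feedback Policy for Linear Bandits with Latent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bandit whose reward is bilinear in the action and in a hidden state that follows an unknown stable linear system. Existing guarantees compete with the best open-loop action sequence, which can earn $\Omega(T)$ less than the best feedback policy. We characterize the minimax regret against the optimal feedback policy when the reward noise is Gaussian and the process noise is bounded, with an arbitrary unknown law. For a fixed state dimension $n\ge2$, it is $\sqrt T(\log T)^{\Theta(n)}$. With no bound on the dimension, it is $\sqrt T\,e^{\Theta(\sqrt{\log T})}$. Our upper and lower bounds also match in between, up to the constant in the exponent. The factor multiplying $\sqrt T$ comes from counting the joint cumulants of the noise that are visible within the horizon, which are indexed by integer partitions. No observability, controllability, identifiability or reset assumption is needed. We also show that sub-Gaussian reward noise alone does not permit sublinear regret.

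## 1 Introduction

A recommender that sees a user respond unusually well today has learned something about the user's mood, and can act on it tomorrow. Rewards from an environment with a hidden state carry information about that state as well as about the unknown parameters. We ask how fast one can learn to use this information optimally.

We work in the model of Choi et al. (2025),
$$r_t=u_t^\top \mathbf Cx_t+z_t,\qquad x_{t+1}=\mathbf Ax_t+\mathbf Bu_t+w_t. \tag{1}$$
The learner chooses $u_t$ and sees only $r_t$. The matrices are unknown, $x_t$ is the latent state, and $w_t,z_t$ are noise. Choi et al. proved $\tilde O(T^{2/3})$ regret, and Hwang et al. (2026) improved this to $\tilde O(\sqrt T)$. Both compare with the best action sequence fixed in advance. Choi et al. name the extension to feedback policies as an open direction.

Feedback changes what must be learned. The open-loop optimum depends only on the Markov parameters $\mathbf{CA}^k\mathbf B$, because the noise averages out. A feedback policy profits from predicting the effects of the noise, so it depends on the whole law of $w_t$ through a nonlinear filter. This law is an infinite-dimensional unknown and is generally not identifiable. Moreover, the actions decide which part of the state is observed.

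We show that the cost of learning is governed by
$$\Psi=\bar n\log\frac{e\log T}{\bar n^2},\qquad \bar n=\min\{n,\sqrt{\log T}\},$$
where $n$ bounds the state dimension.

**Contributions:**

- **Regret:** We give an algorithm with regret $\sqrt T e^{O(\Psi)}$ against the optimal history-dependent policy. This is $\tilde O(\sqrt T)$ for fixed $n$, and $T^{1/2+o(1)}$ uniformly in $n$.
- **Lower bound:** For $n\ge2$, every algorithm has worst-case regret $\sqrt Te^{\Omega(\Psi)}$. Hence the dimension-free $\tilde O(\sqrt T)$ rate of the open-loop problem is impossible against feedback.
- **Estimation:** After $\tilde O(\sqrt T)$ rounds of exploration, the nonlinear reward predictors of all surviving models lie within $T^{-2}$ of one linear space of dimension $e^{O(\Psi)}$, on typical histories. This is the main step of the upper bound.
- **Assumptions:** If the Gaussian reward noise is replaced by random signs, the minimax regret is linear already for $n=2$.

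Our results are statistical. The algorithm plans exactly over a large model class and is not computationally efficient.

**Organization:** §2 sets up the problem. §3 gives the algorithm and the main theorem, and §4 the estimation results. §5 and §6 prove the upper and lower bounds. §7 reviews related work and §8 concludes. Deferred proofs are in the appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\varphi$ is the standard normal density. $W_1$ and $\mathrm{TV}$ are the Wasserstein and total variation distances, and $d_H^2(f,g)=1-\int\sqrt{fg}$. We use $\mathrm{TV}\le\sqrt2\,d_H$ and the Cauchy–Schwarz bound
$$|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{2\,\mathrm{TV}(P,Q)}\,\big(\mathbb E_P|f|^2+\mathbb E_Q|f|^2\big)^{1/2}. \tag{2}$$
The letters $c,C$ denote positive constants that may change between lines. All constants depend only on the parameters $(p,\rho,\tau,\kappa,\sigma)$ below, and never on $n$ or $T$. We assume that $T$ exceeds such a constant. Then $\log\log T\le\Psi\le2\sqrt{\log T}$, so $e^{C\Psi}$ is $T^{o(1)}$ and absorbs powers of $\log T$.

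## 2 Problem Formulation

The system (1) runs for $t=0,\dots,T-1$ from $x_0=0$.

**Assumption 1.** For known constants $\rho\in(0,1)$, $\tau\ge1$ and $\kappa,\sigma>0$:

- **(a)** $\|\mathbf A^k\|\le\tau\rho^k$ for all $k\ge0$, and $\|\mathbf B\|,\|\mathbf C\|\le\kappa$.
- **(b)** The $w_t$ are i.i.d. from an unknown centered law $\mu$ on $\{\|w\|\le\kappa\}$.
- **(c)** The $z_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(w_t)$.

The law $\mu$ may be discrete or singular. For $1\le n\le\infty$, let $\Theta_n$ be the set of such models $\theta=(\mathbf A,\mathbf B,\mathbf C,\mu)$ with finite state dimension at most $n$. Dividing the rewards by $\sigma$ places this class between two classes of the same form with $\sigma=1$. We therefore take $\sigma=1$.

### 2.1 Objective, Action Set, and Regret

The action set is $\mathcal U=[-1,1]^p$. A policy chooses $u_t$ from past actions, past rewards and its own randomness. The regret of a policy $\pi$ and the minimax regret are
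$$R_T(\pi,\theta)=\sup_{\pi'}\mathbb E_\theta^{\pi'}\sum_{t<T}r_t-\mathbb E_\theta^{\pi}\sum_{t<T}r_t,\qquad R_T^\star(n)=\inf_\pi\sup_{\theta\in\Theta_n}R_T(\pi,\theta).$$
The comparator $\pi'$ knows $\theta$, but does not see the state.

This benchmark can exceed the open-loop one by $\Omega(T)$. Take $n=p=1$, $\mathbf A=\rho$, $\mathbf B=0$, $\mathbf C=\kappa$ and $w_t=\pm\kappa$. Every fixed sequence earns zero in expectation. Playing $u_0=1$ and $u_t=\operatorname{sign}(u_{t-1}r_{t-1})$ earns $\Omega(T)$.

### 2.2 Optimal Feedback Policy

Fix $\theta$. The state stays in the compact set
$$\mathcal X=\Big\{\sum_{k\ge0}\mathbf A^k(\mathbf Bu_k+w_k):u_k\in\mathcal U,\ \|w_k\|\le\kappa\Big\}.$$
Choose a constant $b\ge1$ such that $\|x\|\le b$, $|u^\top\mathbf Cx|\le b$ and $\|\mathbf{CA}^kw\|_1\le b\rho^k$ for all $x\in\mathcal X$, $u\in\mathcal U$ and $\|w\|\le\kappa$.

A *belief* $\nu$ is a law on $\mathcal X$. It predicts the reward density $p(r\mid\nu,u)=\int\varphi(r-u^\top\mathbf Cx)\,\nu(dx)$. Let $\nu^{u,r}$ be the posterior law of the next state after playing $u$ and seeing $r$. The optimal values satisfy $V_0^\theta=0$ and
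$$V_h^\theta(\nu)=\max_{u\in\mathcal U}\int\big(r+V^\theta_{h-1}(\nu^{u,r})\big)\,p(r\mid\nu,u)\,dr. \tag{3}$$
Measurable maximizers exist by continuity and compactness. The benchmark equals $V_T^\theta(\delta_0)$.

**Proposition 1.** *For every $\theta\in\Theta_\infty$ and all beliefs $\nu,\nu'$, the following hold.*

*(a) If $\nu$ and $\nu'$ are updated with the same $\ell$ actions and rewards, the resulting beliefs are within $Ce^{-c\ell}$ in $W_1$.*

*(b) For all $h\le T$, we have $|V_h^\theta(\nu)-V_h^\theta(\nu')|\le S$, where $S=C\log T$.*

The proof is in Appendix A.

### 2.3 The Role of the Reward Noise

The open-loop results need only sub-Gaussian reward noise. Against feedback this is not enough.

**Proposition 2.** *If Assumption 1(c) is replaced by $z_t\sim\mathrm{Unif}\{-1,+1\}$, then $R_T^\star(2)\ge cT$.*

The proof is in Appendix A. Without smoothing, the low-order digits of one reward can announce the next reward in a code that takes too long to learn.

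## 3 Main Result: Explore-then-Optimism

The algorithm keeps a confidence set inside the finite set of models $\mathcal M\subset\Theta_n$ given by Proposition 4. Its parameters are
$$L=\lceil C_0\log T\rceil,\qquad H=\lceil\sqrt T\rceil,\qquad\beta=2\log(T^2|\mathcal M|).$$
The constant $C_0\ge3$ is large enough that both $\rho^L$ and the bound in Proposition 1(a) with $\ell=L-1$ are at most $T^{-4}$.

> **Algorithm 1: Explore-then-Optimism**
>
> **I. Exploration Phase**
>
> 1. Repeat $H$ times: play $u=0$ for $L$ rounds, then play and record $L$ random actions as in §3.1.
> 2. Let $\mathcal C_0$ contain the $\theta\in\mathcal M$ whose log-likelihood under $Q_\theta^{\otimes H}$ is within $\beta$ of the maximum.
>
> **II. Optimistic Phase.** For each episode $k=1,\dots,N$ of $H$ rounds, starting at time $t_k$:
>
> 3. Let $\mathcal C_k$ contain the $\theta\in\mathcal C_0$ for which $\sum_{t<t_k}\log p_{\theta,t}(r_t)$ is within $\beta$ of its maximum over $\mathcal C_0$.
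> 4. Choose $\theta_k\in\arg\max_{\theta\in\mathcal C_k}V_H^\theta(\delta_0)$.
> 5. Run the optimal $H$-step policy of $\theta_k$ from the belief $\nu_{t_k}^{\theta_k}$.
>
> Play $u=0$ once fewer than $H$ rounds remain.

### 3.1 Exploration Phase

Let $\bar\nu_\theta$ be the law of $\sum_{k\ge0}\mathbf A^kw_k$, which is stationary under zero actions. A *window* is a run of $j\le L$ rounds, numbered $1,\dots,j$, whose initial state has law $\bar\nu_\theta$. For fixed actions, $q_\theta(r_{1:j}\mid u_{1:j})$ denotes the density of its rewards.

Each coordinate of an exploratory action is an independent copy of $\cos\vartheta$, with $\vartheta\sim\mathrm{Unif}[0,\pi]$. Let $Q_\theta$ be the joint law of the actions and rewards in a window of length $L$ played this way. The zero actions make the recorded blocks nearly i.i.d. with this law.

### 3.2 Optimistic Phase

Let $\nu_t^\theta$ be the belief that model $\theta$ computes from the whole history before time $t$, and put $p_{\theta,t}(r)=p(r\mid\nu_t^\theta,u_t)$. In each episode the learner follows the feedback policy of the most favorable model that still explains the data.

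### 3.3 Regret Guarantee

**Theorem 3.** *Under Assumption 1, there are $c,C,T_0>0$, depending only on $(p,\rho,\tau,\kappa,\sigma)$, such that for all $T\ge T_0$ and $2\le n\le\infty$,*
$$\sqrt T\,e^{c\Psi}\le R_T^\star(n)\le\sqrt T\,e^{C\Psi}.$$
*Algorithm 1 attains the upper bound, which also holds for $n=1$.*

To see where the rate comes from, note that a disturbance $w$ acts at lag $k$ through $\mathbf{CA}^kw$. A joint cumulant at lags $k_1,\dots,k_s$ therefore carries a factor $\rho^{k_1+\dots+k_s}$. The cumulants that matter at accuracy $1/T$ correspond to partitions of integers of size $O(\log T)$, and there are $e^{\Theta(\sqrt{\log T})}$ such partitions. In dimension $n$, the Cayley–Hamilton theorem restricts the parts to be at most $n$, which leads to $\Psi$.

## 4 Main Result: Model Estimation

The results of this section are proved in Appendix B. The first discretizes the class.

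**Proposition 4.** *There is $\mathcal M\subset\Theta_n$ with $\log|\mathcal M|\le e^{C\Psi}$ and the following property. For each $\theta\in\Theta_n$ there is $\theta'\in\mathcal M$ such that, under every policy, their laws on $T$-round histories are within $T^{-2}$ in total variation.*

By (2), replacing $\theta$ by $\theta'$ changes the regret of any policy by at most $C$. For the upper bound we may thus assume that the true model $\theta_*$ lies in $\mathcal M$. Define
$$\mathcal B=\{\theta\in\Theta_n:\mathrm{TV}(Q_\theta,Q_{\theta_*})\le T^{-1/5}\}.$$

**Proposition 5.** *With probability at least $1-3T^{-2}$, every episode $k$ satisfies $\theta_*\in\mathcal C_k\subset\mathcal B$ and*
$$\sum_{t<t_k}d_H^2(p_{\theta,t},p_{\theta_*,t})\le\beta\quad\text{for all }\theta\in\mathcal C_k.$$

This controls predictions on past histories. To control them on future histories, we need a linear structure. For a context $o=(u_{1:L},r_{1:L-1})$, let $q_\theta(r\mid o)$ be the conditional density of the last reward in a window. Put $\bar r=\sqrt{(2b^2+10)L}$, and call $o$ *typical* if $\|r_{1:L-1}\|\le\bar r$.

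**Theorem 6.** *There is a real vector space $\mathcal F$ of measurable functions, depending on $\theta_*$, with $\dim\mathcal F\le e^{C\Psi}$ and the following property. For each $\theta\in\mathcal B$, some $f_\theta\in\mathcal F$ satisfies*
$$|q_\theta(r\mid o)-f_\theta(o,r)|\le T^{-2}\qquad\text{for all typical }o\text{ and }|r|\le\bar r.$$

The proof starts from the cumulant generating functions of windows, which all lie near one small linear space. On $\mathcal B$ they also differ by only $T^{-c}$. A Taylor polynomial of constant degree therefore suffices to exponentiate their differences, and this raises the dimension only to a constant power. Models in $\mathcal B$ need not have similar matrices or similar noise laws.

## 5 Regret Analysis

We now prove the upper bound in Theorem 3. Write $V^*_h=V_h^{\theta_*}(\delta_0)$, and let $I_k$ be the set of rounds in episode $k$. The regret is $R_{1,T}+R_{2,T}+R_{3,T}$, where
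$$\begin{aligned}
R_{1,T}&=V_T^*-NV_H^*-\mathbb E\sum_{t\notin\bigcup_k I_k}r_t,\\
R_{2,T}&=\sum_k\mathbb E\big[V_H^*-V_H^{\theta_k}(\nu_{t_k}^{\theta_k})\big],\\
R_{3,T}&=\sum_k\mathbb E\Big[V_H^{\theta_k}(\nu_{t_k}^{\theta_k})-\sum_{t\in I_k}r_t\Big].
\end{aligned}$$

Let $o_t$ consist of $u_t$ and the preceding $L-1$ rounds. Let $\mathcal E$ be the event that the conclusion of Proposition 5 holds and all contexts in the episodes are typical. Since $r_t^2\le2b^2+2z_t^2$ and $\Pr(\chi_L^2>5L)\le e^{-L}$, we have $\Pr(\mathcal E^c)\le4T^{-2}$.

### 5.1 Upper Bounding $R_{1,T}$ and $R_{2,T}$

By Proposition 1(b), no policy earns more than $V_H^*+S$ in expectation over any $H$ consecutive rounds. At most $(2L+1)H$ rounds lie outside the episodes. Hence
$$R_{1,T}\le NS+2b(2L+1)H.$$
On $\mathcal E$, optimism gives $V_H^*\le V_H^{\theta_k}(\delta_0)\le V_H^{\theta_k}(\nu_{t_k}^{\theta_k})+S$. Hence $R_{2,T}\le NS+1$. Both terms are at most $C\sqrt T\log T$.

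### 5.2 Upper Bounding $R_{3,T}$

Define the prediction error $e_t(\theta)\ge0$ by
$$e_t(\theta)^2=\int_{-\bar r}^{\bar r}\big(p_{\theta,t}(r)-p_{\theta_*,t}(r)\big)^2dr.$$
Both densities are at most $1/\sqrt{2\pi}$. Therefore $e_t(\theta)\le1$ and $e_t(\theta)^2\le4d_H^2(p_{\theta,t},p_{\theta_*,t})$.

Telescope the value of $\theta_k$ along episode $k$. By (3), a round with $h$ steps remaining and belief $\nu=\nu_t^{\theta_k}$ contributes, in conditional expectation,
$$\int\big(r+V_{h-1}^{\theta_k}(\nu^{u_t,r})-V_{h-1}^{\theta_k}(\delta_0)\big)\big(p_{\theta_k,t}(r)-p_{\theta_*,t}(r)\big)\,dr.$$
The first factor is at most $|r|+S$ in absolute value. Since $\bar r-b\ge2\sqrt L$, the range $|r|>\bar r$ contributes at most $1/T$. Thus
$$R_{3,T}\le1+(\bar r+S)\sqrt{2\bar r}\;\mathbb E\sum_k\sum_{t\in I_k}e_t(\theta_k). \tag{4}$$

We bound the double sum on $\mathcal E$. Put $g_\theta=f_\theta-f_{\theta_*}$ and $\|g\|_t^2=\int_{-\bar r}^{\bar r}g(o_t,r)^2dr$. Proposition 1(a) gives $|p_{\theta,t}(r)-q_\theta(r\mid o_t)|\le T^{-2}$. By Theorem 6, every $\theta\in\mathcal B$ then satisfies $|g_\theta|\le1$ on the relevant domain, and
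$$\big|\,\|g_\theta\|_t-e_t(\theta)\big|\le1/T.$$

From the finite set $\{g_\theta:\theta\in\mathcal M\cap\mathcal B\}$, choose a basis of its span with maximal absolute determinant. Its size $d$ is at most $e^{C\Psi}$. By Cramer's rule, the coordinate vector $a_k$ of $g_{\theta_k}$ lies in $[-1,1]^d$.

Let $\Sigma_k$ be the identity plus the Gram matrices of this basis under $\|\cdot\|_t$, summed over episodes $1,\dots,k-1$. Proposition 5 gives
$$a_k^\top\Sigma_ka_k\le\beta':=d+8\beta+2.$$
Put $\gamma_k=\sum_{t\in I_k}\|g_{\theta_k}\|_t^2=a_k^\top(\Sigma_{k+1}-\Sigma_k)a_k$. Then $\det\Sigma_{k+1}\ge(1+\gamma_k/\beta')\det\Sigma_k$. The trace bound gives $\det\Sigma_{N+1}\le(1+2\bar rT)^d\le T^{2d}$. Consequently,
$$\sum_k\min\{1,\gamma_k/\beta'\}\le4d\log T.$$
An episode with $\gamma_k>\beta'$ contributes at most $H$ to the double sum. Applying Cauchy–Schwarz to the other episodes yields
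$$\sum_k\sum_{t\in I_k}e_t(\theta_k)\le4dH\log T+\sqrt{4T\beta'd\log T}+1. \tag{5}$$

### 5.3 Final Regret Analysis

Outside $\mathcal E$ the double sum is at most $T$. Both $d$ and $\beta'$ are at most $e^{C\Psi}$, so (4) and (5) give $R_{3,T}\le\sqrt Te^{C\Psi}$. Together with §5.1, this proves the upper bound. ∎

## 6 Lower Bound

We hide many unknown signs in the joint law of the coordinates of $w_t$. Each sign is too weak to estimate, but together they let an informed policy predict the reward.

### 6.1 Construction

Let $\zeta=(\zeta_0,\dots,\zeta_j)$ be a centered random vector in $[-a,a]^{j+1}$, where $a\le\kappa^2\rho^j/(j+1)$. On $\mathbb R^{j+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_j$, set
$$\mathbf A\mathbf e_0=0,\qquad \mathbf A\mathbf e_k=\rho\,\mathbf e_{k-1}\ \ (k\ge1),\qquad\mathbf B=0,\qquad w=\sum_k\frac{\zeta_k}{\kappa\rho^k}\mathbf e_k.$$
Let $\mathbf C$ have first row $\kappa\mathbf e_0^\top$ and all other rows zero. This *delay line* satisfies Assumption 1(a,b). Writing $u_t$ for the first coordinate of the action, we get
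$$r_t=u_ty_t+z_t,\qquad y_t=\sum_{k=0}^j\zeta_k^{(t-1-k)}. \tag{6}$$
Here the $\zeta^{(s)}$ are i.i.d. copies of $\zeta$ for $s\ge0$, and are zero for $s<0$.

Fix integers $j,m\ge1$, and take $a=\min\{1,\kappa^2\}\rho^j/((j+1)m)$. Under the *null law* $\mathbb P_0$, the coordinates of $\zeta$ are independent. Each of $\zeta_0,\dots,\zeta_{j-1}$ is uniform on $25m^2+1$ equally spaced points from $-a$ to $a$. The last is $\zeta_j=a\chi$, with $\chi$ a fair sign. Let $Y=\sum_k\zeta_k+z$, with $z$ an independent standard normal variable.

**Lemma 1.** *There are functions $f_1,\dots,f_m$ on the grid with $\mathbb E_0f_i(\zeta_0)=0$ and $|f_i|\le\Gamma:=e^{Cm^3j}$, such that $\psi_i(Y)=\mathbb E_0[f_i(\zeta_0)\mid Y]$ satisfies*
$$\mathbb E_0|\psi_i(Y)|\ge\tfrac15,\qquad\mathbb E_0\Big(\sum_iv_i\psi_i(Y)\Big)^2\le3\|v\|^2\quad\text{for all }v\in\mathbb R^m.$$

The proof is in Appendix C. Let $\varsigma=(\varsigma_I)$ be a uniformly random sign vector indexed by $I\in\{1,\dots,m\}^j$. The law $\mathbb P_\varsigma$ changes only the conditional law of $\chi$, by setting
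$$\mathbb E_\varsigma[\chi\mid\zeta_0,\dots,\zeta_{j-1}]=F(\zeta):=\delta\sum_I\varsigma_I\prod_{k<j}f_{I_k}(\zeta_k),\qquad\delta=\frac{15^{-j}}{a\sqrt{512\,T}}.$$
We have $|F|\le\epsilon:=\delta(m\Gamma)^j\le T^{-1/2}e^{C_1m^3j^2}$ for a constant $C_1$. Choose
$$j=\min\big\{n-1,\lfloor c_1\sqrt{\log T}\rfloor\big\},\qquad m=\Big\lfloor\Big(\frac{\log T}{10C_1j^2}\Big)^{1/3}\Big\rfloor.$$
Then $\epsilon\le T^{-2/5}$. So $\mathbb P_\varsigma$ is a valid centered law, and it defines a model in $\Theta_n$. We take $c_1\le1$ small enough that $m$ exceeds any absolute constant needed below. Since $c\bar n\le j\le\bar n$ and $\log(e\log T/j^2)\le C\log m$,
$$j\log m\ge c\Psi. \tag{7}$$

### 6.2 Prediction and Information

We may let the learner observe $Y_t=y_t+z_t$. It can then simulate its reward as $u_tY_t+\sqrt{1-u_t^2}\,z_t'$, with fresh normal noise $z'_t$. Conversely, a comparator that plays $u_t=\pm1$ observes $u_tr_t=y_t+u_tz_t$, which gives it the same experiment.

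Call the variables $(\zeta_k^{(t-1-k)})_{k\le j}$ and $z_t$ *column $t$*. Column $t$ determines $Y_t$, and the columns are independent under $\mathbb P_0$. For $t>j$, let $\chi_t$ be the sign in column $t$, and put $F_t=F(\zeta^{(t-1-j)})$. The variable $F_t$ depends on one entry from each of the columns $t-j,\dots,t-1$. Under $\mathbb P_\varsigma$, given all earlier columns, column $t$ has density $1+\chi_tF_t$ relative to its null law. Columns $t\le j$ keep their null law.

Put $\bar F_t=\mathbb E_\varsigma[F_t\mid Y_{<t}]$ and $g(Y)=\mathbb E_0[\chi\mid Y]$. It follows that, for $t>j$,
$$\mathbb E_\varsigma[y_t\mid Y_{<t}]=a\bar F_t,\qquad\frac{d\mathbb P_\varsigma}{d\mathbb P_0}(Y_t\mid Y_{<t})=1+\bar F_t\,g(Y_t). \tag{8}$$
By conditional Jensen, $\mathbb E_0g^2\le\mathbb E_0\tanh^2(a(a\chi+z))\le2a^2$.

For $t>2j$, define
$$\hat F_t=\mathbb E_0[F_t\mid Y_{<t}]=\delta\sum_I\varsigma_I\psi_{I,t},\qquad\psi_{I,t}=\prod_{k<j}\psi_{I_k}(Y_{t-j+k}).$$
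Given $\varsigma$ and the columns before $t-j$, the next $j$ columns have density $1+O(j\epsilon)$ relative to the null law. The same is then true of their posterior given $Y_{t-j},\dots,Y_{t-1}$. Hence
$$|\bar F_t-\hat F_t|\le Cj\epsilon^2,\qquad|\hat F_t|\le\epsilon. \tag{9}$$

Under $\mathbb P_0$, the Gram matrix of $(\psi_{I,t})_I$ is a tensor power, so its norm is at most $3^j$. The density bound gives $\mathbb E_\varsigma\hat F_t^2\le2\delta^2(3m)^j$.

Let $\mathcal I$ be the mutual information between $\varsigma$ and $Y_{<T}$. It is at most the average KL divergence of the law of $Y_{<T}$ from its null law. Apply the chain rule, and bound each term by the $\chi^2$ divergence from (8). For $m\ge4800$ this gives
$$\mathcal I\le8a^2T\delta^2(3m)^j+CTj^2\epsilon^4+j\epsilon^2\le\frac1{64}\Big(\frac m{75}\Big)^j+1\le\frac1{32}\Big(\frac m{75}\Big)^j. \tag{10}$$

### 6.3 Final Lower Bound

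Fix $t>2j$. Let $\mathbb P'$ keep the law of $(\varsigma,Y_{<t-j})$, but draw $Y_{t-j},\dots,Y_{t-1}$ independently from the null law. By (8), (9) and the density bound, a rule $u_t$ has expected reward
$$a\,\mathbb E'[u_t\hat F_t]+O(j\epsilon^2).$$
This holds whether or not the rule depends on $\varsigma$.

The comparator knows $\varsigma$ and can play $\operatorname{sign}(\hat F_t)\in\{\pm1\}$. Lemma 1 gives $\mathbb E_0\|(\psi_i(Y))_i\|\ge\sqrt m/5$. By Khintchine's inequality over $\varsigma$,
$$\mathbb E'|\hat F_t|\ge\frac\delta2\Big(\frac m{25}\Big)^{j/2}.$$

For the learner, put $\bar\varsigma=\mathbb E[\varsigma\mid Y_{<t-j}]$. The signs are independent, so their separate mutual informations with $Y_{<t-j}$ sum to at most $\mathcal I$. Pinsker's inequality then gives $\mathbb E\|\bar\varsigma\|^2\le2\mathcal I$. By (10),
$$\mathbb E'[u_t\hat F_t]=\delta\,\mathbb E'\Big[u_t\sum_I\bar\varsigma_I\psi_{I,t}\Big]\le\delta\,3^{j/2}\sqrt{2\mathcal I}\le\frac\delta4\Big(\frac m{25}\Big)^{j/2}.$$

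Each of the first $2j+1$ rounds has expected reward at most $\epsilon$ in absolute value. Summing over $t$, and using that $m$ is large,
$$R_T^\star(n)\ge\frac{Ta\delta}8\Big(\frac m{25}\Big)^{j/2}-CjT^{1/5}\ge\frac{\sqrt T}{200}\Big(\frac{\sqrt m}{75}\Big)^j-\sqrt T\ge\sqrt T\,m^{j/4}.$$
With (7), this completes the proof of Theorem 3. ∎

## 7 Related Work

The closest works are Choi et al. (2025) and Hwang et al. (2026). They allow general sub-Gaussian noise but use the open-loop benchmark. Linear bandits with memory (Clerici et al., 2024; Liu and Jia, 2026) have a state determined by past actions, so no filtering is needed. In latent autoregressive bandits (Trella et al., 2024), actions do not move the state. For control with bilinear observations and a known Gaussian model, Sattar et al. (2025) show that the separation principle fails. Maynard-Zhang et al. (2026) quantify the gaps between open-loop, certainty-equivalent and optimal control in that setting.

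Our problem is a POMDP without resets. For finite POMDPs under ergodicity and identifiability conditions, Xiong et al. (2021) obtain $\tilde O(T^{2/3})$ regret, and Russo et al. (2025) obtain $\tilde O(\sqrt T)$ when the observation model is known. Neither covers our class. Our second phase is a version of optimistic maximum likelihood (Liu et al., 2023). Exploring first in order to linearize a model appears in Liu and Wang (2023), under a local strong convexity condition that we do not have. §5 uses value spans (Bartlett and Tewari, 2009), barycentric spanners (Awerbuch and Kleinberg, 2008) and the elliptical potential (Abbasi-Yadkori et al., 2011).

Filter stability and finite-window approximation are studied by McDonald and Yüksel (2020) and Kara and Yüksel (2022) under mixing conditions that singular noise can violate. We instead view the posterior as a one-dimensional Gibbs measure (Ruelle, 1968). We analyze it with the bond representation of Edwards and Sokal (1988) and a two-copy exchange in the style of van den Berg (1993).

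Moment matching and Hermite estimators are standard for Gaussian mixtures (Ghosal and van der Vaart, 2001; Wu and Yang, 2020), as are higher cumulants for non-Gaussian linear processes (Lii and Rosenblatt, 1982). The partition estimate goes back to Hardy and Ramanujan (1918), and similar weighted counts occur in the approximation of analytic functions (Griebel and Oettershagen, 2016). Our lower bound follows the pattern of Assouad's method (Tsybakov, 2009).

## 8 Conclusion

We showed that the minimax regret against the optimal feedback policy in model (1) is $\sqrt Te^{\Theta(\Psi)}$. An unknown noise law and an unbounded state dimension together cost only a subpolynomial factor over $\sqrt T$, and that factor exceeds every power of $\log T$.

Three questions remain. Our proof needs bounded process noise, and the unbounded sub-Gaussian case is open. The constants in our two exponents differ, and the upper one may be very large when $\rho$ is near one or $\sigma$ is small. Finally, we do not know when the rate can be attained efficiently.

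# Appendix

## A Problem Formulation

### A.1 Sensitivity to the Initial Belief

**Lemma 2.** *Run one policy for $h$ rounds from the beliefs $\nu$ and $\nu'$. The total variation between the two history laws is at most $\min\{CW_1(\nu,\nu'),1-c_0\}$, for a constant $c_0>0$. Also, $|V_h^\theta(\nu)-V_h^\theta(\nu')|\le ChW_1(\nu,\nu')$.*

*Proof.* Fix the process noise and initial states $x,x'$. Along a common history, the states differ by $\mathbf A^t(x-x')$. By the chain rule, the KL divergence between the history laws is at most $C\|x-x'\|^2$. The inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ bound their total variation by $\min\{C\|x-x'\|,1-c_0\}$.

The sum $\sum_tu_t^\top\mathbf Cx_t$ is bounded by $bh$, and on a common history it changes by at most $C\|x-x'\|$. So the expected rewards differ by at most $Ch\|x-x'\|$. Average over the noise and over an optimal coupling of $\nu,\nu'$. ∎

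### A.2 Proof of Proposition 1

**(a)** Fix $(u_t,r_t)_{t<\ell}$. Put $\zeta_0=x_0$ and $\zeta_s=w_{s-1}$ for $1\le s\le\ell$. Up to a known term, $u_t^\top\mathbf Cx_t$ equals $\sum_{s\le t}a_{ts}$, where $a_{ts}=u_t^\top\mathbf{CA}^{t-s}\zeta_s$. Expanding the squares in the Gaussian likelihood shows that the posterior of $\zeta$ is proportional to
$$\prod_s\tilde\mu_s(d\zeta_s)\prod_{s<s'}e^{-J_{ss'}},\qquad J_{ss'}=\sum_{s'\le t<\ell}a_{ts}a_{ts'},\qquad|J_{ss'}|\le\epsilon_{s'-s}:=C\rho^{s'-s}.$$
The rewards enter only the finite measures $\tilde\mu_s$. The initial belief enters only $\tilde\mu_0$.

Write $e^{-J_{ss'}}=e^{-\epsilon_{s'-s}}(1+f_{ss'})$, so that $0\le f_{ss'}\le e^{2\epsilon_{s'-s}}-1$. The posterior is the marginal of a law on pairs $(\zeta,E)$, where $E$ is a set of edges, with weight $\prod_s\tilde\mu_s(d\zeta_s)\prod_{ss'\in E}f_{ss'}$. Given $\zeta$, edges are present independently, with probabilities at most $1-e^{-2\epsilon_{s'-s}}$.

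Draw such pairs independently for $\nu$ and $\nu'$. Call $j\in\{1,\dots,\ell\}$ a *cut* if neither copy has an edge $ss'$ with $s<j\le s'$. If there is a cut, let $j$ be the smallest one. Exchange between the copies all variables $\zeta_s$ with $s\ge j$, together with the edges among them. This involution preserves the smallest cut and the joint weight. Hence the original first copy and the exchanged second copy couple the two posteriors, and they agree from $j$ onward. The laws of $x_\ell$ are therefore within
$$C\rho^{\ell/2}+2b\Pr\big(\text{no cut in }[1,\ell/2]\big)$$
in $W_1$.

The union of the two edge sets is dominated by independent edges on $\mathbb Z$ with probabilities $1-e^{-4\epsilon_{s'-s}}$. In that graph, let $D_s$ be the length of the longest edge from $s$ to the right, or zero if there is none. The $D_s$ are i.i.d., with $\Pr(D_s\ge k)\le C\rho^k$ and $q:=\prod_{k\ge1}\Pr(D_s<k)\ge c$.

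Start at $j=\lfloor\ell/2\rfloor$, and find the least $k\ge1$ with $D_{j-k}\ge k$. If there is none, no edge crosses $j$. Otherwise jump to $j-k$ and repeat. Each search uses fresh variables. So the jumps are i.i.d., are infinite with probability $q$, and equal $k$ with probability at most $C\rho^k$. For a small constant $\lambda>0$, we have $\mathbb E[e^{\lambda k};k<\infty]\le1-q/2$.

If $[1,\ell/2]$ has no cut, then some initial run of finite jumps has total length at least $\lfloor\ell/2\rfloor$. By Markov's inequality, this has probability at most $e^{-\lambda\lfloor\ell/2\rfloor}\sum_{i\ge1}(1-q/2)^i$. This proves (a).

**(b)** Let $S_h=\sup_{\nu,\nu'}\big(V_h^\theta(\nu)-V_h^\theta(\nu')\big)$. For $h\le L$ we have $S_h\le2bL$. For $h>L$, run the first $L$ steps of the policy that is optimal for $\nu$ from both beliefs, and continue optimally in each case.

By Lemma 2, the two histories can be coupled to agree with probability at least $c_0$. When they agree, part (a) and Lemma 2 show that the continuation values differ by at most $CT\cdot T^{-4}\le1$. Therefore
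$$S_h\le2bL+1+(1-c_0)S_{h-L}.$$
By induction, $S_h\le(2bL+1)/c_0$. ∎

### A.3 Proof of Proposition 2

Use the delay line (6) with $j=1$ and $a=\min\{1/3,\kappa^2\rho/2\}$. Let $\zeta_0$ be uniform on $\{\pm ak/(2T^2):1\le k\le T^2\}$. Let $\zeta_1=a\varsigma(\zeta_0)$, where $\varsigma$ is an odd $\pm1$-valued function drawn uniformly at the start. Then, for $t\ge2$,
$$y_t=\zeta_0^{(t-1)}+a\,\varsigma\big(\zeta_0^{(t-2)}\big).$$

Since $|y_t|\le1/2$, the sign of $r_t$ reveals $z_t$. A policy that plays $\pm1$ thus recovers $y_t$. If it knows $\varsigma$, it recovers every $\zeta_0^{(t-1)}$ by induction. Playing $u_t=\varsigma(\zeta_0^{(t-2)})$ then earns $a(T-2)$ in expectation.

A learner's history before time $t$ depends on $\varsigma$ only through its values at $\zeta_0^{(s)}$ for $s\le t-3$. Condition on these values and on $(\zeta_0^{(s)})_{s\le t-2}$. Then $y_t$ has mean zero unless $|\zeta_0^{(t-2)}|$ has appeared before, which has probability at most $1/T$. So the learner earns at most $a$ in total, and its average regret is at least $a(T-3)$. ∎

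## B Model Estimation

Write $\mathbf G_k=\mathbf{CA}^k\mathbf B$ and $\xi_k=\mathbf{CA}^kw\in\mathbb R^p$. Let $\xi^{(s)}$ be the sequence $(\xi_k)_{k\ge0}$ generated by $w_s$. Then
$$r_t=u_t^\top\sum_{0\le s<t}\big(\mathbf G_{t-1-s}u_s+\xi^{(s)}_{t-1-s}\big)+z_t. \tag{11}$$
For a finitely supported multi-index $\alpha=(\alpha_k)_{k\ge0}$ with $\alpha_k\in\mathbb Z_{\ge0}^p$, put $\xi^\alpha=\prod_k\xi_k^{\alpha_k}$ and $\mathrm{wt}(\alpha)=\sum_k(k+1)|\alpha_k|$. For $0<x<1$, we have $\sum_\alpha x^{\mathrm{wt}(\alpha)}=\prod_{k\ge1}(1-x^k)^{-p}<\infty$. Therefore
$$\sum_{\mathrm{wt}(\alpha)>W}\rho^{\mathrm{wt}(\alpha)/2}\le C\rho^{W/4}\qquad(W\ge0). \tag{12}$$

### B.1 Counting Moments and Cumulants

**Lemma 3.** *Let $W=\lceil C'\log T\rceil$ for a constant $C'\ge1$. There is one subspace of dimension at most $e^{C\Psi}$ that contains, for every $\theta\in\Theta_n$, both the vector of moments and the vector of joint cumulants of $\xi$ indexed by $\mathrm{wt}(\alpha)\le W$.*

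*Proof.* Suppose first that $n>\sqrt{\log T}$. Take the whole space. For any $s>0$, the logarithm of its dimension is at most
$$sW-p\sum_{k\ge1}\log(1-e^{-sk})\le sW+\frac{p\pi^2}{6s}.$$
With $s=W^{-1/2}$, this is at most $C\Psi$.

Now let $n\le\sqrt{\log T}$, and pad the state with zeros to dimension $n$. By Cayley–Hamilton, $\xi_k=\sum_{i=1}^n\gamma_i\xi_{k-i}$ for $k\ge n$, where the $\gamma_i$ depend on $\mathbf A$. Give weight $i$ to $\gamma_i$ and to each entry of $\xi_{i-1}$, for $1\le i\le n$. By induction, $\xi^\alpha$ is a fixed polynomial in these variables, homogeneous of weight $\mathrm{wt}(\alpha)$.

So $(\xi^\alpha)_{\mathrm{wt}(\alpha)\le W}$ lies in a fixed subspace whose dimension is at most the number of monomials of weight at most $W$. Take $s=n/W$ and use $(1-e^{-x})^{-1}\le1+1/x$. The logarithm of this number is at most
$$sW+(p+1)\sum_{i=1}^n\log\Big(1+\frac1{si}\Big)\le n+(p+1)\,n\log\frac{2eW}{n^2}\le C\Psi.$$

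For fixed $\mathbf A,\mathbf C$, the map $w\mapsto(\xi^\alpha)_\alpha$ is a polynomial on $\mathbb R^n$ with values in this subspace. Its coefficient vectors therefore lie in the subspace. By multilinearity, the moment and cumulant vectors of $\xi$ are linear combinations of these coefficient vectors, with the moments and cumulants of $w$ as weights. ∎

### B.2 Proof of Proposition 4

Put $R_k=b\rho^{(k-1)/2}$ and $m_\alpha=\mathbb E\xi^\alpha/\prod_kR_k^{|\alpha_k|}$. Then $|m_\alpha|\le\rho^{\mathrm{wt}(\alpha)/2}$. We claim that, under any policy, the history laws of two models satisfy
$$\mathrm{TV}\le CT\Big(\sum_k\|\mathbf G_k-\mathbf G_k'\|+\sum_\alpha|m_\alpha-m'_\alpha|\Big). \tag{13}$$

In (11), first change the $\mathbf G_k$ with the noise fixed. The KL chain rule and Pinsker's inequality give the first term.

Next change the law of $\xi^{(s)}$ for one $s$ at a time, conditioning on all the others. Let $P_\xi$ be the history law when $\xi^{(s)}=\xi$. Then
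$$\frac{dP_\xi}{dP_0}=\exp\sum_{k=0}^{T-s-2}\Big(z_{s+1+k}\,u_{s+1+k}^\top\xi_k-\tfrac12(u_{s+1+k}^\top\xi_k)^2\Big),$$
where the residuals $z_t$ are i.i.d. standard normal under $P_0$. This ratio is entire in $\xi$. On the polydisc $\|\xi_k\|_\infty\le R_k$, its modulus is at most
$$Z^*=\exp\Big(C\sum_k\rho^{k/2}(1+|z_{s+1+k}|)\Big),$$
and $\mathbb E_{P_0}Z^*\le C$. Expand the ratio in powers of $\xi$ and apply Cauchy's estimate. Its averages under the two laws of $\xi$ differ by at most $Z^*\sum_\alpha|m_\alpha-m'_\alpha|$. Integrating against $P_0$ and summing over $s$ proves (13).

By (12), we can choose $W=\lceil C'\log T\rceil$ so that the terms with $k>W$ or $\mathrm{wt}(\alpha)>W$ contribute at most $T^{-4}$ to the parenthesis in (13). The remaining terms define a norm on the truncated parameters. By Lemma 3, these parameters lie in a ball of constant radius in a space of dimension $d'\le p^2(W+1)+e^{C\Psi}$.

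Take a maximal $T^{-4}$-separated set of models in this norm. By volume comparison it has at most $(CT^4)^{d'}$ elements. By (13), it has the required property. ∎

### B.3 Proof of Proposition 5

Consider any sequential experiment with conditional densities $p_{\theta,s}$ and log-likelihoods $\mathrm{LL}_t(\theta)$. Under $\theta_*$, the process
$$\exp\Big(\tfrac12\big(\mathrm{LL}_t(\theta)-\mathrm{LL}_t(\theta_*)\big)+\sum_{s<t}d_H^2(p_{\theta,s},p_{\theta_*,s})\Big)$$
is a supermartingale started at one. By Ville's inequality, it stays below $e^{\beta/2}$ for all $t$ and all $\theta\in\mathcal M$, with probability at least $1-T^{-2}$. On this event no model beats $\theta_*$ in log-likelihood by more than $\beta$. Also, every $\theta$ with $\mathrm{LL}_t(\theta)\ge\mathrm{LL}_t(\theta_*)-\beta$ has $\sum_{s<t}d_H^2\le\beta$.

After $L$ zero actions, the true belief is within $C\rho^L$ of $\bar\nu_{\theta_*}$ in $W_1$. By Lemma 2, the law of the recorded blocks is within $CH\rho^L\le T^{-2}$ of $Q_{\theta_*}^{\otimes H}$ in total variation. Apply the preceding paragraph to these blocks. With probability at least $1-2T^{-2}$, we get $\theta_*\in\mathcal C_0$, and every $\theta\in\mathcal C_0$ satisfies
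$$\mathrm{TV}(Q_\theta,Q_{\theta_*})\le\sqrt{2\beta/H}\le T^{-1/5}.$$
A second application, to the whole trajectory, gives the claims about $\mathcal C_k$. ∎

### B.4 Generating Functions of Windows

For a window with fixed actions $u\in\mathcal U^L$, let $v_t=u_t^\top\mathbf Cx_t\in[-b,b]$. Define
$$M_\theta(u,\lambda)=\mathbb E\,e^{\lambda^\top v},\qquad\Omega_\eta=\{(u,\lambda)\in\mathcal U^L\times\mathbb C^L:\|\lambda\|_\infty\le\eta\}.$$
Shorter windows are obtained by setting the last coordinates of $u$ and $\lambda$ to zero.

Put $\omega_t=\lambda_tu_t$ for $1\le t\le L$, and $\omega_t=0$ otherwise. Extend the noise to all integer times, and let $y_t=\sum_{k\ge0}\xi_k^{(t-1-k)}$. Then
$$M_\theta=\exp\Big(\sum_{1\le s<t\le L}\omega_t^\top\mathbf G_{t-1-s}u_s\Big)\Phi_\theta(\omega),\qquad\Phi_\theta(\omega)=\mathbb E\exp\sum_t\omega_t^\top y_t. \tag{14}$$

**Lemma 4.** *There is a constant $\eta_0\in(0,1]$ such that the following hold for all $\eta\le\eta_0$.*

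*(a) On $\Omega_\eta$ we have $M_\theta=e^{K_\theta}$, where $K_\theta$ is holomorphic in $\lambda$, vanishes at $\lambda=0$, and satisfies $|K_\theta|\le C\eta L$.*

*(b) For each constant $a>0$, there is a real space $\mathcal K$ of polynomials in $(u,\lambda)$, of dimension at most $e^{C_a\Psi}$, that approximates every $K_\theta$ with $\theta\in\Theta_n$ to within $T^{-a}$ on $\Omega_\eta$.*

*Proof.* Choose $\eta_0$ so that $|\sum_k\omega_k'^\top\xi_k|\le1/4$ whenever $\|\omega'_k\|_\infty\le\eta_0\rho^{-(k+1)/2}$ for all $k$. On this polydisc, $\log\mathbb E\exp\sum_k\omega_k'^\top\xi_k$ is holomorphic in any finite set of coordinates and bounded by one. By Cauchy's estimate, its Taylor coefficients satisfy $|c_\alpha|\le\eta_0^{-|\alpha|}\rho^{\mathrm{wt}(\alpha)/2}$.

The $\xi^{(s)}$ are independent, so
$$\Phi_\theta(\omega)=\exp\sum_{\alpha\ne0}c_\alpha P_\alpha(\omega),\qquad P_\alpha(\omega)=\sum_{s\in\mathbb Z}\prod_k\omega_{s+1+k}^{\alpha_k}.$$
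At most $L$ terms of $P_\alpha$ are nonzero. Hence
$$|c_\alpha P_\alpha|\le L(\eta/\eta_0)^{|\alpha|}\rho^{\mathrm{wt}(\alpha)/2}.$$
With (12) and (14), this proves (a).

For (b), truncate the series at weight $W=\lceil C'\log T\rceil$. The error is at most $CL\rho^{W/4}\le T^{-a}$ for large $C'$. The numbers $\alpha!\,c_\alpha$ are the joint cumulants of $\xi$, so Lemma 3 bounds the dimension. The terms in $\mathbf G_k$ add at most $p^2L$. ∎

### B.5 What Exploration Reveals

**Lemma 5.** *There is a constant $\eta\in(0,\eta_0]$ such that every $\theta\in\mathcal B$ satisfies, on $\Omega_\eta$,*
$$|M_\theta|\le T,\qquad|M_\theta-M_{\theta_*}|\le T^{-1/30},\qquad|K_\theta-K_{\theta_*}|\le T^{-1/30}.$$

*Proof.* Let $\varepsilon=T^{-1/5}$. Under $Q_\theta$ we have $\mathbb E[r_tu_tu_s^\top]=\mathbf G_{t-1-s}/4$ for $s<t$. By (2), the Markov parameters of $\theta$ and $\theta_*$ that appear in (14) differ by at most $C\sqrt\varepsilon$.

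Let $\tilde Q_\theta$ be the exploratory window law with all $\mathbf G_k$ set to zero. Subtract from each reward the mean prescribed by the Markov parameters of $\theta$. This maps $Q_\theta$ to $\tilde Q_\theta$. It maps $Q_{\theta_*}$ to $\tilde Q_{\theta_*}$ with each reward shifted by at most $CL\sqrt\varepsilon$. Since the reward noise is Gaussian,
$$\mathrm{TV}(\tilde Q_\theta,\tilde Q_{\theta_*})\le CL^{3/2}\sqrt\varepsilon.$$

Let $\mathrm{He}_k$ be the monic Hermite polynomials. For $\gamma\in\mathbb Z_{\ge0}^p$, let $\mathsf T_\gamma(u)$ be the product of the Chebyshev polynomials of degrees $\gamma_i$ in the coordinates of $u$. For $\omega\in\mathbb C^p$ with $\|\omega\|_\infty\le\eta$, define
$$k_\omega(u,r)=\sum_\gamma(2\omega)^\gamma\,\mathsf T_\gamma(u)\frac{\mathrm{He}_{|\gamma|}(r)}{|\gamma|!}.$$
Fix $y$ with $\|y\|_1\le b$. Let $u$ be an exploratory action and $r=u^\top y+z$. Then $\mathbb E_z\mathrm{He}_k(r)=(u^\top y)^k$. Moreover, $\mathbb E[\cos(k\vartheta)\cos^l\vartheta]$ is zero for $l<k$ and equals $2^{-k}$ for $l=k$. By the multinomial theorem,
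$$\mathbb E\big[\mathsf T_\gamma(u)(u^\top y)^{|\gamma|}\big]=2^{-|\gamma|}\frac{|\gamma|!}{\gamma!}y^\gamma,\qquad\text{so}\qquad\mathbb E\,k_\omega(u,r)=e^{\omega^\top y}.$$
The identity $\mathrm{He}_k(v+z)=\sum_l\binom klv^{k-l}\mathrm{He}_l(z)$ gives $\|\mathrm{He}_k(r)\|_{L^2}\le(1+b)^k\sqrt{k!}$. So the series converges in $L^2$, and
$$\|k_\omega\|_{L^2}\le\sum_k\frac{(2p\eta(1+b))^k}{\sqrt{k!}}\le e^{C\eta}.$$

Under $\tilde Q_\theta$, the rounds are independent given $(y_t)$. For fixed $\omega_1,\dots,\omega_L$, the statistic $\prod_tk_{\omega_t}(u_t,r_t)$ thus has mean $\Phi_\theta(\omega)$ and $L^2$ norm at most $e^{C\eta L}$. By (2) and (14),
$$|M_\theta-M_{\theta_*}|\le CL^2e^{C\eta L}T^{-1/20}\quad\text{on }\Omega_\eta.$$
Lemma 4(a) gives $e^{-C\eta L}\le|M_\theta|\le e^{C\eta L}$ for every model. So $|M_\theta/M_{\theta_*}-1|$ obeys a bound of the same form. Choose $\eta$ so that all these exponential factors are at most $T^{1/100}$. By continuity from $\lambda=0$, the difference $K_\theta-K_{\theta_*}$ is the principal logarithm of $M_\theta/M_{\theta_*}$. The claims follow. ∎

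### B.6 From Generating Functions to Likelihood Ratios

Fix $\eta$ from Lemma 5. Call a window $(u,r)$ of length $j\le L$ *admissible* if $\|r\|^2\le2\bar r^2$. Define $\Lambda_\theta(u,r)=q_\theta(r\mid u)/q_{\theta_*}(r\mid u)$.

**Lemma 6.** *Let $X\ge1$, let $(u,r)$ be admissible, and put $E_j=\exp(Cj^{1/4}L^{3/4})$ for a suitable constant $C$. There is a real-linear functional $\mathcal L_{u,r}$ on bounded holomorphic functions on $\{\lambda\in\mathbb C^j:\|\lambda\|_\infty<\eta\}$, of norm at most $XE_j$, such that for all $\theta$,*
$$|\Lambda_\theta(u,r)-\mathcal L_{u,r}M_\theta(u,\cdot)|\le X^{-1/2}E_j.$$

*Proof.* Let $Z\sim\mathcal N(0,I_j)$ and $\lambda=r+\mathrm iZ$. Then
$$\frac{q_\theta(r\mid u)}{\prod_t\varphi(r_t)}=\mathbb E\,e^{r^\top v-\|v\|^2/2}=\mathbb E_ZM_\theta(u,\lambda). \tag{15}$$
For $f$ with Taylor coefficients $f_\gamma$, define
$$\mathcal L'f=\operatorname{Re}\,\mathbb E_Z\sum_\gamma f_\gamma\lambda^\gamma\,\mathbf 1\big\{(2/\eta)^{|\gamma|}|\lambda^\gamma|\le X\big\}.$$
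By Cauchy's estimate, $\|\mathcal L'\|\le X\sum_\gamma2^{-|\gamma|}=2^jX$.

The Taylor coefficients of $M_\theta(u,\cdot)$ are at most $b^{|\gamma|}/\gamma!$ in modulus. Each omitted index satisfies $1<X^{-1/2}(2/\eta)^{|\gamma|/2}|\lambda^\gamma|^{1/2}$. So the omitted terms sum in modulus to at most
$$X^{-1/2}\exp\Big(b\sqrt{2/\eta}\sum_t|\lambda_t|^{3/2}\Big).$$
Since $|\lambda_t|^{3/2}\le|r_t|^{3/2}+|Z_t|^{3/2}$, the expectation of this bound is at most $X^{-1/2}\exp\big(Cj+C\sum_t|r_t|^{3/2}\big)$. Hölder's inequality gives $j+\sum_t|r_t|^{3/2}\le Cj^{1/4}L^{3/4}$.

Finally, (15) is at least $\exp(-b\|r\|_1-jb^2/2)\ge\exp(-Cj^{1/4}L^{3/4})$. Divide $\mathcal L'$ by the value of (15) at $\theta_*$ to obtain $\mathcal L_{u,r}$. ∎

**Lemma 7.** *Every $\theta\in\mathcal B$ satisfies $|\Lambda_\theta-1|\le T^{-c}$ on all admissible windows.*

*Proof.* Use Lemmas 5 and 6 with $X=T^{1/45}$. Since $\Lambda_{\theta_*}=1$, we get $|\Lambda_\theta-1|\le3E_jT^{-1/90}$. Choose $\ell=\lfloor c_2L\rfloor$, with a constant $c_2\in(0,1)$ so small that $E_\ell\le T^{1/1000}$. Then $|\Lambda_\theta-1|\le T^{-1/100}$ on admissible windows of length at most $\ell$.

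On a longer window, factor $\Lambda_\theta$ into ratios of one-step predictive densities. For $|r|\le\sqrt2\bar r$ we have
$$\frac{p(r\mid\nu,u)}{\varphi(r)}=\int e^{r\,u^\top\mathbf Cx-(u^\top\mathbf Cx)^2/2}\,\nu(dx).$$
The integrand is at least $e^{-C\bar r}$ and is $e^{C\bar r}$-Lipschitz on $\mathcal X$. For rounds after the $\ell$-th, restart each model's filter from its stationary law $\ell-1$ rounds earlier. By Proposition 1(a), this changes each predictive density by a factor $1+O(e^{C\bar r-c\ell})$. That factor is $1+O(T^{-c})$, because $\bar r=O(\sqrt{\log T})$.

After this replacement, each one-step ratio is a quotient of two values of $\Lambda_\theta$ on admissible windows of length at most $\ell$. So all of the at most $L$ factors are $1+O(T^{-c})$. The claim follows with a smaller $c$. ∎

### B.7 Proof of Theorem 6

We use twice the following fact. Products of at most $J$ elements of a $d$-dimensional function space span a space of dimension at most $(1+d)^J$.

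Since $E_j\le T^C$ for $j\le L$, we can choose $X$ in Lemma 6 to be a constant power of $T$ that makes the error at most $T^{-3}$. The functionals then have norm at most $T^{a-3}$ for some constant $a$.

Let $\theta\in\mathcal B$ and $\Delta=K_\theta-K_{\theta_*}$. Lemma 5 gives $|\Delta|\le T^{-1/30}$. Lemma 4(b), with exponent $a+2$, gives $\tilde\Delta\in\mathcal K$ with $|\Delta-\tilde\Delta|\le2T^{-a-2}$. For the constant $J=\lceil30(a+2)\rceil$, Taylor's theorem yields
$$\Big|M_\theta-M_{\theta_*}\sum_{i\le J}\tilde\Delta^i/i!\Big|\le T^{-a}\quad\text{on }\Omega_\eta.$$
These approximants lie in one space of dimension at most $(1+\dim\mathcal K)^J\le e^{C\Psi}$.

Now apply the functionals $\mathcal L_{u,r}$. For each length $j$, we obtain a space of measurable functions on admissible windows, of dimension at most $e^{C\Psi}$. It approximates every $\Lambda_\theta$ with $\theta\in\mathcal B$ to within $2T^{-3}$.

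Let $o$ be typical and $|r|\le\bar r$. Both the window $(o,r)$ and its first $L-1$ rounds are admissible. Write $\Lambda_\theta(o,r)$ and $\Lambda_\theta(o)$ for the corresponding ratios. By Lemma 7, there is a constant $J'$ such that
$$q_\theta(r\mid o)=q_{\theta_*}(r\mid o)\frac{\Lambda_\theta(o,r)}{\Lambda_\theta(o)}=q_{\theta_*}(r\mid o)\,\Lambda_\theta(o,r)\sum_{i\le J'}\big(1-\Lambda_\theta(o)\big)^i+O(T^{-3}).$$
Replace both ratios by their approximants. The total error is $O(T^{-3})$, and hence at most $T^{-2}$. The resulting functions lie in one space of dimension at most $e^{C\Psi}$. ∎

## C Lower Bound: Proof of Lemma 1

Let $D=25m^2$. Let $x_0,\dots,x_D$ be the grid points and $\ell_0,\dots,\ell_D$ their Lagrange polynomials. For $\omega\in\{1,\dots,m\}$, define
$$f_\omega(x_l)=(D+1)e^{-\omega^2/2}\operatorname{Im}\ell_l(\mathrm i\omega).$$
Since $\sum_l\ell_l=1$, the function $f_\omega$ has mean zero. The grid spacing is $2a/D$, so
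$$|f_\omega|\le(D+1)(mD/a)^D\le e^{Cm^3j}.$$

**Approximation by sines.** Put $h_\omega(y)=\mathbb E_0[f_\omega(\zeta_0)\varphi(y-\zeta_0)]$ and $e_x(y)=e^{xy-x^2/2}$. Then
$$\frac{h_\omega}{\varphi}=e^{-\omega^2/2}\operatorname{Im}\sum_l\ell_l(\mathrm i\omega)\,e_{x_l},\qquad e^{-\omega^2/2}\operatorname{Im}e_{\mathrm i\omega}(y)=\sin(\omega y).$$
The map $x\mapsto e_x$ is entire, and $\|e_x\|_{L^2(\varphi)}=e^{|x|^2/2}$. With $\Pi(x)=\prod_l(x-x_l)$, Hermite's remainder formula reads
$$e_{\mathrm i\omega}-\sum_l\ell_l(\mathrm i\omega)e_{x_l}=\frac1{2\pi\mathrm i}\oint_{|x|=5m}\frac{\Pi(\mathrm i\omega)}{\Pi(x)}\frac{e_x}{x-\mathrm i\omega}\,dx.$$
On the contour, $|\Pi(\mathrm i\omega)/\Pi(x)|\le\big(\frac{m+1}{5m-1}\big)^{D+1}\le2^{-D-1}$. Hence
$$\|h_\omega/\varphi-\sin(\omega\,\cdot)\|_{L^2(\varphi)}\le\tfrac54\,2^{-D-1}e^{25m^2/2}\le\frac1{100m}. \tag{16}$$

**Second moment.** The Gram matrix of the sines in $L^2(\varphi)$ has entries
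$$\tfrac12\big(e^{-(\omega-\omega')^2/2}-e^{-(\omega+\omega')^2/2}\big).$$
These are nonnegative, with row sums at most $1.26$. With (16), this gives $\|\sum_\omega v_\omega h_\omega/\varphi\|_{L^2(\varphi)}\le1.2\|v\|$.

The grid is symmetric and $a\le1/2$, so the density $p_1$ of $\zeta_0+z$ is at least $e^{-a^2/2}\varphi\ge\varphi/2$. Write $Y=\zeta_0+z+\Xi$, where $\Xi=\sum_{k\ge1}\zeta_k$ is independent of $(\zeta_0,z)$. Conditional Jensen gives
$$\mathbb E_0\Big(\sum_\omega v_\omega\psi_\omega(Y)\Big)^2\le\int\frac{(\sum_\omega v_\omega h_\omega)^2}{p_1}\le3\|v\|^2.$$

**First moment.** The variable $\Xi$ is symmetric, and $|\omega\Xi|\le mja\le1$. Using (16),
$$\begin{aligned}
\mathbb E_0|\psi_\omega(Y)|&\ge\mathbb E_0[f_\omega(\zeta_0)\sin(\omega Y)]
=\mathbb E_0[\cos(\omega\Xi)]\int h_\omega(y)\sin(\omega y)\,dy\\
&\ge\cos(1)\Big(\frac{1-e^{-2}}2-\frac1{100}\Big)\ge\frac15.
\end{aligned}$$
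This completes the proof. ∎
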